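# PAC-Bayes Analysis for Predicting the Test ECE from a Smaller Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The binned expected calibration error (ECE) depends on the size of the sample on which it is computed. Existing bounds on its generalization gap therefore assume that the test set is exactly as large as the set used for fitting. We ask how well $n$ recalibration points can predict the ECE of a test set of $m$ points. Let $\theta=\min\{1,n/m\}$, let $B\le n$ be the number of bins, and let $\kappa\le B$ be the PAC-Bayes complexity $\mathrm{KL}+\log(1/\varepsilon)$. With no assumption on the data distribution, we show that the minimax error is
$$\sqrt{\kappa^{\theta}B^{1-\theta}/n}$$
up to logarithmic factors. For fixed $\theta<1$ and at least polylogarithmically many points per bin, we determine the logarithmic factor as well. The rate is attained by an explicit correction to the ECE, which satisfies an optimizable PAC-Bayes bound.

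## 1. Introduction

The calibration of a classifier is commonly reported through the ECE, which groups predictions into bins and compares confidence with accuracy in each bin (Guo et al., 2017). A poorly calibrated model is recalibrated on a small held-out set and then evaluated on a test set. Unlike an average loss, the ECE has an expectation that changes with the sample size (Gruber and Buettner, 2022; Roelofs et al., 2022). The two sets can thus give systematically different values even without overfitting.

Fujisawa and Futami (2025) define the *generalization error of the ECE* as the gap between the ECE on the $n$ recalibration points and the expected ECE on $m$ test points. They prove a PAC-Bayes bound of order $\sqrt{(\mathrm{KL}+B)/n}$, assuming $m=n$ so that the two quantities are comparable. Test sets are often larger, however: their own benchmark splits have $n=1000$ and $m\ge 8000$. This raises a question: **how accurately can the recalibration data predict the ECE of a test set of another size?**

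There are two difficulties when $m>n$. (i) The recalibration ECE is biased for this target by order $\sqrt{B/n}$, so a better bound requires a different statistic. (ii) Classical methods for extrapolating in the sample size work with counts, whereas a bin contains signed residuals with an arbitrary distribution.

We overcome both by analytically continuing an estimate of the characteristic function of each bin sum. The resulting bound replaces the sum $\mathrm{KL}+B$ by the geometric mean $\mathrm{KL}^{\theta}B^{1-\theta}$. A matching lower bound shows that both exponents are optimal. In particular, $m=n$ is a true boundary. The number of bins is irrelevant for $m\le n$, and it costs a polynomial factor at every fixed ratio $m/n>1$.

Section 3 gives the minimax rate, and Section 4 gives the estimator and its PAC-Bayes bound. Section 5 discusses related work. The proofs are in the appendices.

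## 2. Preliminaries

### 2.1 Notation and Problem Setting

Let $\mathcal D$ be an unknown distribution of $(X,Y)$ with $K\ge2$ classes. A trained classifier $f$ with values in the probability simplex is fixed. Let $\{\eta_v\}$ be a measurable family of recalibration maps from the simplex to itself. We observe $S_{\rm re}\sim\mathcal D^n$. A prior $\pi$ on $v$ is independent of $S_{\rm re}$, while a posterior $\rho$ may depend on it.

The letters $c,C$ denote positive universal constants, and $c_\theta,C_\theta$ denote constants depending only on $\theta$. Their values may change between occurrences. Given $B$ bins and a complexity level $1\le\kappa\le\min\{B,n\}$, we write
$$\theta=\min\Big\{1,\frac nm\Big\},\qquad \bar B=\min\{B,n\},\qquad \ell=1+\log\frac{\bar B}{\kappa},\qquad \Psi=\sqrt{\frac{\kappa^\theta\bar B^{1-\theta}}{n}}.$$

### 2.2 The Expected Test ECE

Let $\hat Y_v$ be the top label of $\eta_v\circ f(X)$, and let $q_v$ be its predicted probability. Define the residual $R_v=\mathbf 1\{Y=\hat Y_v\}-q_v$. Let $J_v=b$ when $q_v\in((b-1)/B,b/B]$. On a sample $S$, the top-label ECE with uniform-width bins is
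$$\mathrm{ECE}(v,S)=\frac1{|S|}\sum_{b=1}^B\Big|\sum_{j:\,J_{v,j}=b}R_{v,j}\Big|.\tag{1}$$
Our target is
$$e_m(v)=\mathbb E_{S_{\rm te}\sim\mathcal D^m}\,\mathrm{ECE}(v,S_{\rm te}).$$
By McDiarmid's inequality, the realized test ECE is within $\sqrt{2\log(2/\varepsilon)/m}$ of $e_m(v)$ with probability at least $1-\varepsilon$. Predicting $e_m(v)$ therefore also predicts the number that will be reported.

## 3. Analysis of the Generalization Error at Every Test Size

### 3.1 Test Sets No Larger than the Recalibration Set

We begin with the elementary case. For $m\le n$, let $\hat e_m(v)$ be the average of $\mathrm{ECE}(v,S)$ over all subsamples $S\subseteq S_{\rm re}$ of size $m$. For $m=n$ this is the usual ECE.

**Theorem 1.** *Let $m\le n$, $\lambda>0$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, for all $\rho$,*
$$\mathbb E_\rho|\hat e_m(v)-e_m(v)|\le\frac{\mathrm{KL}(\rho\|\pi)+\log\frac2\varepsilon+\frac{\lambda^2}{2n}}{\lambda}.$$

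The proof is in Appendix A.1. It shows that the term $B\log2$ in Corollary 1 of Fujisawa and Futami (2025) can be replaced by $\log 2$.

The usual ECE has no such guarantee when $m>n$. Consider a perfectly calibrated model whose confidence is uniform on $B'\asymp B$ values in $[0.6,0.8]$, lying in distinct bins. The central limit theorem gives $e_k\sim a\sqrt{B'/k}$ as $k/B'\to\infty$, with $a\asymp1$. For fixed $\theta<1$, the gap $e_n-e_m$ is then of order $(1-\sqrt\theta)\sqrt{B/n}$.

### 3.2 The Minimax Rate

To measure the best possible dependence on the KL term, consider $M$ recalibration maps with the uniform prior. Every posterior then has $\mathrm{KL}(\rho\|\pi)\le\log M$, and a bound for all posteriors is a bound on the largest of the $M$ errors.

Let $\mathcal R$ be the infimum of the numbers $r$ with the following property. For every classifier and every $M$ maps, some estimator $\hat e$ based on $S_{\rm re}$ satisfies
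$$P\Big(\max_{v\le M}|\hat e(v)-e_m(v)|\le r\Big)\ge1-\varepsilon\qquad\text{for all }\mathcal D.$$
The case $M=1$ is the prediction of the test ECE of one fixed model.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $\kappa=\log(M/\varepsilon)$, and suppose that $3\le\kappa\le\bar B$.*

*(a) If $m\le n$, then $c\sqrt{\kappa/n}\le\mathcal R\le C\sqrt{\kappa/n}$.*

*(b) If $m>n$, then $c\,\Psi\,\ell^{-7}\le\mathcal R\le C\,\Psi$.*

*(c) If $m>n$ and $n\ge B\ell^9$, then*
$$c_\theta\,\Psi\,\ell^{-3/2}\le\mathcal R\le C_\theta\,\Psi\,\ell^{-3/2}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. For constant $\kappa$ and a fixed ratio $m/n$, the rates are as follows.

| Test size | $B\asymp n^{1/3}$ | $B\ge n$ |
|---|---|---|
| $m\le n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $m=2n$ | $n^{-5/12}(\log n)^{-3/2}$ | $n^{-1/4}$, up to logarithms |
| $m=n/\theta>n$ | $n^{-1/3-\theta/6}(\log n)^{-3/2}$ | $n^{-\theta/2}$, up to logarithms |

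**Comparison with existing work:** The PAC-Bayes bound of Fujisawa and Futami (2025) has order $\sqrt{(\kappa+B)/n}$. The bound of Futami and Fujisawa (2024) has the same form, with a conditional mutual information in place of $\kappa$. Both give $n^{-1/3}$ at their recommended choice $B\asymp n^{1/3}$. Our upper bound is smaller by a factor of order at least $(B/\kappa)^{\theta/2}$.

## 4. PAC-Bayes Bounds for Larger Test Sets

### 4.1 The Extrapolated ECE

Let $m>n$. For complex $s$ with $\operatorname{Re}s>0$, define
$$u_s(x)=\frac{2(e^{i\theta x}-1)}{(\theta+s)+(\theta-s)e^{i\theta x}},\qquad \omega_\theta(y)=\frac{\sin\pi\theta}{2(\cosh\pi y+\cos\pi\theta)}.$$
For a list of residuals $\mathbf r=(r_1,\dots,r_N)$ and a tuning parameter $L\ge1$, let
$$D_s(\mathbf r)=\frac1\pi\int_{\mathbb R}\Big[\prod_{j}e^{i\xi r_j}-\prod_j\big(1+u_s(\xi r_j)\big)\Big]\frac{d\xi}{\xi^2},$$
$$\Delta(\mathbf r)=e^{(1-\theta)L}\int_{\mathbb R}e^{iLy}\,D_{1+iy}(\mathbf r)\,\omega_\theta(y)\,dy.$$
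The integrals converge absolutely. The number $\Delta(\mathbf r)$ is real, because $(\xi,y)\mapsto(-\xi,-y)$ conjugates the integrand. Writing $\mathbf r_{v,b}$ for the residuals of $S_{\rm re}$ in bin $b$, we define the *extrapolated ECE* as
$$\hat e_m(v)=\mathrm{ECE}(v,S_{\rm re})+\frac1n\sum_{b=1}^B\Delta(\mathbf r_{v,b}).\tag{2}$$
Empty bins contribute zero.

The construction starts from the identity
$$|x|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi x}{\xi^2}\,d\xi,\tag{3}$$
which reduces the problem to characteristic functions. Under Poisson sampling, $D_\theta$ is an unbiased estimate of the required correction, but it can be exponentially large. On the line $\operatorname{Re}s=1$, the products in $D_s$ are bounded by one. Their expectations remain bounded by one throughout $\operatorname{Re}s>0$. The formula for $\Delta$ continues these expectations from $\operatorname{Re}s=1$ to $s=\theta$, with $L$ trading bias against variance.

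**Theorem 3.** *Let $m>n$, $L\ge1$ and $\varepsilon\in(0,1)$. Put*
$$\gamma=\min\{1,C_\theta L^{-3/2}\}+(\bar B/n)^{1/6},\qquad A=1+\gamma e^{(1-\theta)L}.$$
*For any $0<\lambda\le cn/A$, with probability at least $1-\varepsilon$, for all $\rho$,*
$$\mathbb E_\rho|\hat e_m(v)-e_m(v)|\le C\gamma e^{-\theta L}\sqrt{\frac{\bar B}n}+\frac{\mathrm{KL}(\rho\|\pi)+\log\frac C\varepsilon+\frac{CA^2\lambda^2}{n}}{\lambda}.\tag{4}$$

The proof is in Appendices A.2–A.4. Substituting $L=(1+\ell)/2$ and $\lambda=c\sqrt{n\kappa}/A$ gives the following.

**Corollary 1.** *Fix $1\le\kappa\le\bar B$. With these choices, with probability at least $1-\varepsilon$, for all $\rho$,*
$$\mathbb E_\rho|\hat e_m(v)-e_m(v)|\le C\Big(\sqrt{\frac\kappa n}+\gamma\Psi\Big)\Big(1+\frac{\mathrm{KL}(\rho\|\pi)+\log\frac1\varepsilon}{\kappa}\Big).$$

Note that $\gamma\le2$ and $\sqrt{\kappa/n}\le\Psi\le(\kappa/n)^{\theta/2}$.

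### 4.2 Many Bins and the All-Class Metric

The upper bounds use only that $J_v$ takes at most $B$ values and that $|R_v|\le1$. They therefore extend to the all-class metric $\mathrm{ECE}_K$ of Fujisawa and Futami (2025), which bins the entire probability vector. That metric is a sum of $K$ expressions of the form (1), with residuals $\mathbf 1\{Y=k\}-(\eta_v\circ f(X))_k$.

**Corollary 2.** *Apply the estimator to each of these $K$ terms and add the results. Then Theorems 1 and 3 and Corollary 1 hold for $\mathrm{ECE}_K$, with their right-hand sides multiplied by $K$.*

For a fixed model and confidence level, the test value of $\mathrm{ECE}_K$ is thus predictable to within $O(Kn^{-\theta/2})$, however many cells are used. In contrast to their bound for the population error $\mathrm{CE}_K$, the exponent does not depend on $K$.

**How far ahead one can predict:** The bound $n^{-\theta/2}$ tends to zero whenever $m=o(n\log n)$. This horizon has the right order. Jiao et al. (2018) consider estimating $\|P-Q\|_1$ from $n$ samples of each of two distributions on $d$ points. They show that the minimax squared error has order $d/(n\log n)$ when $n\gtrsim d/\log d$ and $\log n\lesssim\log d$.

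Take $d\asymp n\log n$ confidence values in consecutive bins just above $1/2$. Let the prediction be correct with probability $1/2$, and draw its bin from $P$ if it is correct and from $Q$ otherwise. Then
$$e_m=\tfrac14\|P-Q\|_1+O\big(d/B+\sqrt{d/m}\big).$$
Uniformly consistent prediction is therefore impossible once $m$ and $B$ exceed a sufficiently large multiple of $n\log n$.

### 4.3 Recalibration Based on the Bound

The upper bound on $\mathbb E_\rho e_m(v)$ implied by (4) is minimized by the Gibbs posterior
$$\hat\rho(dv)\propto e^{-\lambda\hat e_m(v)}\pi(dv).$$
Use the tuning of Corollary 1 with $\kappa\ge\log(1/\varepsilon)$. Applying (4) to $\hat\rho$ and to a competitor $\rho$ gives, with probability at least $1-\varepsilon$,
$$\mathbb E_{\hat\rho}\,e_m(v)\le\inf_{\rho:\ \mathrm{KL}(\rho\|\pi)\le\kappa}\mathbb E_\rho\, e_m(v)+C\Psi.$$
To protect accuracy, a bounded loss can be added to the objective by a union bound, as in Fujisawa and Futami (2025).

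## 5. Related Work

Most work on the bias of the ECE aims at a population calibration error. Examples include debiased estimators (Kumar et al., 2019), certified upper bounds (Ciosek et al., 2026) and variational estimators (Berta et al., 2026). We take the finite-sample target $e_m$ from Fujisawa and Futami (2025), and we know of no earlier minimax analysis of it.

Extrapolation in the sample size goes back to the unseen-species estimator of Good and Toulmin (1956). Our product at $s=\theta$ is a version of their estimator for points carrying real marks. Orlitsky et al. (2016) established the horizon $n\log n$ for the species problem. Polyanskiy and Wu (2019) determined its rate up to logarithms using duality and the three-lines theorem; see also Eriksson (2026). Their use of complex interpolation is the closest antecedent of our upper bound.

In our notation, the normalized species rate is $n^{-\min\{\theta,1/2\}}$, so the sample size can be doubled without losing the parametric rate. The ECE has no such range, and its difficulty persists when every bin is well populated.

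The exponential weight in $\Delta$ is Carleman's (1926) device for continuation from part of a boundary. Hao and Orlitsky (2019) emulate empirical estimators at larger sample sizes in order to estimate population properties. Our lower bound uses two fuzzy hypotheses (Tsybakov, 2009), as does the analysis of sums of absolute Gaussian means by Cai and Low (2011). Their problem is a Gaussian analogue of the case $m=\infty$.

## 6. Conclusion and Limitations

We determined how accurately a recalibration set predicts the ECE of a test set of any size. The optimal error interpolates geometrically between $\sqrt{\kappa/n}$ and $\sqrt{\bar B/n}$, with the ratio of the two sample sizes as the weight.

A logarithmic gap remains when $n<B\ell^9$, or when $\theta$ tends to $0$ or $1$. The constants are not optimized, and we have not evaluated the estimator numerically. The lower bound is a worst case over recalibration families, so particular families may be easier. The bounds concern draws from the posterior and not the posterior mean. Finally, the bin edges are fixed in advance, which excludes uniform-mass binning.

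## Appendix A. Proofs of the Upper Bounds

We omit $v$ when it is fixed, and we write $\langle y\rangle=1+|y|$.

### A.1 Additional Preliminaries and Proof of Theorem 1

We use three standard facts.

**Bounded differences** (Boucheron et al., 2013). Suppose that replacing one of $n$ independent observations changes $G$ by at most $2/n$. Then $\mathbb Ee^{\lambda|G-\mathbb EG|}\le2e^{\lambda^2/(2n)}$ for $\lambda>0$.

**Change of measure** (see, e.g., Alquier et al., 2016). Suppose that $\mathbb Ee^{\lambda G_v}\le e^a$ for every $v$. Then with probability at least $1-\varepsilon$, for all $\rho$,
$$\mathbb E_\rho G_v\le\frac{\mathrm{KL}(\rho\|\pi)+a+\log(1/\varepsilon)}\lambda.$$

**Poisson formula for a strip** (Widder, 1961). Let $H$ be holomorphic on $0<\operatorname{Re}s<1$, continuous on the closure, and of polynomial growth. For $\theta\in(0,1)$,
$$H(\theta)=\int H(1+iy)\,\omega_\theta(y)\,dy+\int H(iy)\,\omega_{1-\theta}(y)\,dy.\tag{5}$$

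*Proof of Theorem 1.* The subsample average has mean $e_m$. Replacing one observation affects a fraction $m/n$ of the subsamples, and by (1) it changes each of their ECEs by at most $2/m$. The first two facts give the result. ∎

From now on $\theta<1$. Applying (5) to $e^{\pm xs}$ gives, for $\tau\in(0,1)$,
$$k_\tau(x):=\int e^{ixy}\omega_\tau(y)\,dy=\frac{\sinh\tau x}{\sinh x}.$$
The kernel $\omega_\tau$ has mass $\tau$ and is at most $Ce^{-\pi|y|}$ for $|y|\ge1$. Hence $\int\langle y\rangle\omega_\tau(y)\,dy\le C$, uniformly in $\tau$.

Put $g=\min\{1,C_\theta L^{-3/2}\}$. For $\tau\in\{\theta,1-\theta\}$, we have
$$k_\tau(L)+\int_{\mathbb R}\big|k_\tau(L)-k_\tau(L-\xi^2/2)\big|\frac{d\xi}{\xi^2}\le Cg.\tag{6}$$
Indeed, the universal bound follows from $|k_\tau|+|k_\tau'|\le C$. For the other bound, substitute $a=\xi^2/2$ and use $|k_\tau(x)|+|k'_\tau(x)|\le C_\theta e^{-c_\theta|x|}$. The left side is then at most
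$$C_\theta e^{-c_\theta L}+C_\theta\int_1^\infty e^{-c_\theta|L-a|}a^{-3/2}\,da\le C_\theta L^{-3/2}.$$

### A.2 Size of the Correction

**Lemma 1.** *Let $0<\operatorname{Re}s<2$ and $y=\operatorname{Im}s$.*

*(i) The function $u_s$ is holomorphic on $\operatorname{Im}x>-\delta$ for some $\delta>0$, and $\operatorname{Re}u_s(x)\le0$ for $\operatorname{Im}x\ge0$.*

*(ii) If $\operatorname{Re}s=1$ and $x$ is real, then $|1+u_s(x)|\le1$.*

*(iii) For real $x$ with $\langle y\rangle|x|\le c$, we have $u_s(x)=ix-sx^2/2+O(\langle y\rangle^3|x|^3)$.*

*Proof.* Holomorphy follows from $|\theta+s|>|\theta-s|$. Put $\zeta=e^{i\theta x}$, so that $|\zeta|\le1$ when $\operatorname{Im}x\ge0$. If $\zeta=1$, then $u_s=0$. Otherwise
$$\operatorname{Re}\frac1{u_s}=\operatorname{Re}\Big(-\frac s2+\frac\theta2\,\frac{\zeta+1}{\zeta-1}\Big)\le-\frac{\operatorname{Re}s}2.$$
This gives (i). It also gives (ii), since $|1+u|^2=1+|u|^2(1+2\operatorname{Re}(1/u))$. For (iii), expand $u_s=it/(1-ist/2)$, where $t=(2/\theta)\tan(\theta x/2)=x+O(|x|^3)$. ∎

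**Lemma 2.** *For every sample of size $N$, we have $\sum_b\Delta(\mathbf r_b)^2\le CA^2(N+n)$.*

*Proof.* For all real $x$ and $y$,
$$\big|1+u_{1+iy}(x)-e^{ix-iyx^2/2}\big|\le C\langle y\rangle^3|x|^3.$$
This follows from Lemma 1(iii) when $\langle y\rangle|x|\le c$, and from Lemma 1(ii) otherwise.

Consider a bin with $N_b$ residuals, and put $U_1=\sum_jr_j$ and $U_2=\sum_jr_j^2\le N_b$. All factors have modulus at most one, so telescoping gives
$$\Big|\prod_j\big(1+u_{1+iy}(\xi r_j)\big)-e^{i\xi U_1-iy\xi^2U_2/2}\Big|\le\min\{2,\,C\langle y\rangle^3|\xi|^3N_b\}.$$
The integral of the right side against $d\xi/\xi^2$ is at most $C\langle y\rangle N_b^{1/3}$. We also have $|1-e^{-iy\xi^2U_2/2}|\le\min\{2,|y|\xi^2N_b\}$. These two bounds give absolute convergence, including after taking an expectation over a Poisson $N_b$.

Integrating first in $y$, we obtain
$$e^{-(1-\theta)L}\Delta(\mathbf r_b)=\frac1\pi\int e^{i\xi U_1}\big[k_\theta(L)-k_\theta(L-\xi^2U_2/2)\big]\frac{d\xi}{\xi^2}+O(N_b^{1/3}).$$
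By (6) and rescaling, the modulus of this expression is at most $C(gN_b^{1/2}+N_b^{1/3})$. Square and sum over $b$, using
$$\sum_bN_b^{2/3}\le\min\{N,B^{1/3}N^{2/3}\}\le(\bar B/n)^{1/3}(N+n).\qquad∎$$

### A.3 Bias under Poisson Sampling

Let $\tilde{\mathbb E}_k$ denote expectation for a sample of Poisson size with mean $k$, and define
$$\tilde e_k=\frac1k\,\tilde{\mathbb E}_k\sum_b\Big|\sum_{j:\,J_j=b}R_j\Big|.$$
Adding an observation changes the sum over bins by at most one. Coupling the two sample sizes therefore gives
$$|\tilde e_k-e_k|\le k^{-1/2}.\tag{7}$$

**Lemma 3.** *We have*
$$\Big|\frac1n\sum_b\tilde{\mathbb E}_n\Delta(\mathbf r_b)-(\tilde e_m-\tilde e_n)\Big|\le C\gamma e^{-\theta L}\sqrt{\bar B/n}.$$

*Proof.* Under $\tilde{\mathbb E}_n$, the residuals in a given bin form a Poisson process on $[-1,1]$. Let $\nu$ be its intensity and $\alpha$ its total mass. For $0<\operatorname{Re}s<2$, put
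$$z(\xi)=\int(e^{i\xi r}-1)\,d\nu,\qquad z_s(\xi)=\int u_s(\xi r)\,d\nu,\qquad F(s)=\frac1\pi\int\big(e^{z(\xi)}-e^{z_s(\xi)}\big)\frac{d\xi}{\xi^2}.$$
By Lemma 1, the last integrand is $O(\min\{1,\xi^{-2}\})$, locally uniformly in $s$. Thus $F$ is holomorphic. The product formula for Poisson processes gives $\tilde{\mathbb E}_nD_{1+iy}=F(1+iy)$.

Let $U$ be the sum of the residuals in the bin. The function $e^z$ is the characteristic function of $U$ under $\tilde{\mathbb E}_n$. Since $u_\theta(x)=(e^{i\theta x}-1)/\theta$, the function $e^{z_\theta}$ is the characteristic function of $\theta U$ under $\tilde{\mathbb E}_m$. By (3),
$$F(\theta)=\theta\,\tilde{\mathbb E}_m|U|-\tilde{\mathbb E}_n|U|.$$
These values sum over the bins to $n(\tilde e_m-\tilde e_n)$. We must therefore bound the sum over the bins of $\beta(F)$, where
$$\beta(H):=H(\theta)-e^{(1-\theta)L}\int e^{iLy}H(1+iy)\,\omega_\theta(y)\,dy.$$

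Suppose that $H$ is holomorphic on $0<\operatorname{Re}s<2$ and satisfies $|H(s)|\le a\langle\operatorname{Im}s\rangle$. Apply (5) to $e^{L(s-\theta)}H(s+\delta)$, bound the integral over the imaginary axis, and let $\delta\downarrow0$. This gives
$$|\beta(H)|\le Cae^{-\theta L}.\tag{8}$$
For $H(s)=e^{-as}$ with $a\ge0$, formula (5) gives the exact value
$$\beta(H)=e^{-\theta L}k_{1-\theta}(L-a).\tag{9}$$

*Bins with $\alpha\ge1$.* Put $\nu_j=\int r^jd\nu$ and
$$G(s)=\frac1\pi\int e^{i\xi\nu_1}\big(e^{-\xi^2\nu_2/2}-e^{-s\xi^2\nu_2/2}\big)\frac{d\xi}{\xi^2}.$$
The exponential is $1$-Lipschitz on the left half-plane. With $y=\operatorname{Im}s$, Lemma 1 therefore gives
$$\big|e^{z_s(\xi)}-e^{i\xi\nu_1-s\xi^2\nu_2/2}\big|\le\min\{2,\,C\langle y\rangle^3|\xi|^3\alpha\}.$$
When $\langle y\rangle|\xi|>c$, this holds trivially because $\alpha\ge1$. The same estimate compares $e^{z(\xi)}$ with $e^{i\xi\nu_1-\xi^2\nu_2/2}$. Thus $|F(s)-G(s)|\le C\langle y\rangle\alpha^{1/3}$, and (8) applies to $F-G$. By (9),
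$$\beta(G)=\frac{e^{-\theta L}}\pi\int e^{i\xi\nu_1}\big[e^{-\xi^2\nu_2/2}k_{1-\theta}(L)-k_{1-\theta}(L-\xi^2\nu_2/2)\big]\frac{d\xi}{\xi^2}.$$
Using (6) and $\nu_2\le\alpha$, we conclude that
$$|\beta(F)|\le Ce^{-\theta L}(g\alpha^{1/2}+\alpha^{1/3}).\tag{10}$$

*Bins with $\alpha<1$.* Split $\nu$ into its parts on positive and on negative residuals. This factors $e^z=E^+E^-$ and $e^{z_s}=E_s^+E_s^-$.

By Lemma 1, the function $E^+-E_s^+$ is holomorphic in $\xi$ near the closed upper half-plane. It is bounded by $2$ on that half-plane and vanishes to second order at the origin. Closing the contour gives
$$\int(E^+-E_s^+)\,\xi^{-2}\,d\xi=0.$$
The lower half-plane gives the same identity for $E^--E^-_s$. Together with (3), these identities imply
$$\frac1\pi\int\operatorname{Re}(1-E_s^\pm)\frac{d\xi}{\xi^2}=\frac1\pi\int\operatorname{Re}(1-E^\pm)\frac{d\xi}{\xi^2}=\int_{\pm r>0}|r|\,d\nu.$$
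They also imply
$$F(s)=\frac1\pi\int\big[(1-E^+)(1-E^-)-(1-E_s^+)(1-E_s^-)\big]\frac{d\xi}{\xi^2}.$$
For $|a|,|a'|\le1$, we have
$$|(1-a)(1-a')|\le\tfrac12|1-a|^2+\tfrac12|1-a'|^2\le\operatorname{Re}(1-a)+\operatorname{Re}(1-a').$$
Hence $|F(s)|\le2\alpha$, and (8) gives
$$|\beta(F)|\le Ce^{-\theta L}\alpha.\tag{11}$$

*Summation.* The masses $\alpha$ sum to $n$. At most $\bar B$ bins have $\alpha\ge1$, and the remaining bins have total mass at most $\bar B$. By (10), (11) and Hölder's inequality, the sum of the $|\beta(F)|$ is at most
$$Ce^{-\theta L}\big(g\sqrt{n\bar B}+n^{1/3}\bar B^{2/3}+\bar B\big)\le C\gamma e^{-\theta L}\sqrt{n\bar B}.\qquad∎$$

### A.4 Proof of Theorem 3 and Its Consequences

For a set $\mathcal G$ of bins, put
$$W_{\mathcal G}=\sum_{b\in\mathcal G}\big(\Delta(\mathbf r_b)-\tilde{\mathbb E}_n\Delta(\mathbf r_b)\big).$$
Under Poisson sampling the bins are independent. Symmetrization and Lemma 2 give, for $0\le t\le c/A$,
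$$\tilde{\mathbb E}_ne^{t|W_{\mathcal G}|}\le2\,\tilde{\mathbb E}_ne^{2t^2\sum_b\Delta(\mathbf r_b)^2}\le2\,\tilde{\mathbb E}_ne^{CA^2t^2(N+n)}\le2e^{CA^2t^2n},$$
where $N$ is the Poisson sample size.

We now transfer this bound to a sample of size exactly $n$, which is the Poisson sample conditioned on $N=n$. Suppose that $\mathcal G$ has probability $p\le1/2$. At a configuration of $k$ points in $\mathcal G$, the conditional law of those points has density
$$\frac{P(\mathrm{Poi}(n(1-p))=n-k)}{P(\mathrm{Poi}(n)=n)}\le C$$
with respect to their Poisson law, by Stirling's formula. Consequently,
$$\mathbb Ee^{t|W_{\mathcal G}|}\le Ce^{CA^2t^2n}.\tag{12}$$
If $\mathcal G$ is a single bin of any probability, Lemma 2 gives $|W_{\mathcal G}|\le CA\sqrt n$, so (12) holds as well.

Split the bins at a median of $J$. This gives three sets $\mathcal G_1,\mathcal G_2,\mathcal G_3$, each of which is a single bin or has probability at most $1/2$. By (2), (7) and Lemma 3,
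$$|\hat e_m-e_m|\le|\mathrm{ECE}(S_{\rm re})-e_n|+\frac1n\sum_{j=1}^3|W_{\mathcal G_j}|+\frac2{\sqrt n}+C\gamma e^{-\theta L}\sqrt{\frac{\bar B}n}.$$
Apply Hölder's inequality to the four random terms. Use bounded differences for the first, (12) with $t=4\lambda/n$ for the other three, and $2\lambda/\sqrt n\le1+\lambda^2/n$. For $\lambda\le cn/A$, we obtain
$$\mathbb Ee^{\lambda|\hat e_m-e_m|}\le C\exp\Big(C\lambda\gamma e^{-\theta L}\sqrt{\bar B/n}+CA^2\lambda^2/n\Big).$$
Change of measure proves Theorem 3. ∎

*Proof of Corollary 2.* By convexity, this exponential moment bound also holds for the average of the $K$ absolute errors. The same is true of the bound used for Theorem 1. ∎

*Upper bounds in Theorem 2.* Take the uniform prior and point-mass posteriors. Part (a) is Theorem 1 with $\lambda=\sqrt{n\kappa}$, and part (b) is Corollary 1. In part (c), the condition $n\ge B\ell^9$ gives $\gamma\le C_\theta\ell^{-3/2}$. Moreover,
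$$\sqrt{\kappa/n}=\Psi\, e^{-(1-\theta)(\ell-1)/2},\tag{13}$$
which is at most $C_\theta\Psi\ell^{-3/2}$. Corollary 1 then gives (c). ∎

## Appendix B. Proofs of the Lower Bounds

We place two priors on the accuracy in each bin, differing by an oscillation of frequency $T$. Sampling $n$ points damps the oscillation by $e^{-T^2/2}$. Its effect on the target is damped only by $e^{-\theta T^2/2}T^{-3}$.

### B.1 Construction for One Bin

Let $T\ge T_0$ and $\alpha\ge C_0T^{18}$, where $T_0$ and $C_0$ are sufficiently large universal constants. Fix a confidence $q\in[0.6,0.8]$, and parametrize the accuracy in the bin as
$$p(x)=q+\sigma x/\alpha,\qquad\sigma^2=\alpha q(1-q).$$
Let $\mu$ be $\mathcal N(0,T^2)$ conditioned on $[-3T^2,3T^2]$. The discarded mass is at most $e^{-9T^2/2}$. Define
$$\psi(x)=\cos Tx-\int\cos (Tx')\,d\mu(x').$$
Then $|\psi|\le2$, and the subtracted constant is $O(e^{-4T^2})$.

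Let $\Phi$ be entire and real on $\mathbb R$, and let $0\le y_0\le T$. We claim that
$$\begin{aligned}\Big|\int\psi\Phi\,d\mu\Big|\le{}&Ce^{-Ty_0}\int|\Phi(x+iy_0)|\,d\mu(x)\\&+Ce^{-4T^2}\Big[\int|\Phi|\,d\mu+\sum_\pm\int_0^{y_0}e^{-Ty}|\Phi(\pm3T^2+iy)|\,dy\Big].\end{aligned}\tag{14}$$
To see this, write $\int\cos(Tx)\Phi\,d\mu=\operatorname{Re}\int e^{iTx}\Phi\,d\mu$, and apply Cauchy's theorem to the rectangle of height $y_0$. On this rectangle, the Gaussian density at $x+iy$ has modulus at most $e^{1/2}$ times its value at $x$. The top side gives the first line. The subtracted constant and the vertical sides give the second.

Let $\tau\in(0,1]$, and let $N$ be binomial or Poisson with mean $\alpha/\tau$. Given $N$, let the number $N^+$ of correct predictions be $\mathrm{Bin}(N,p(x))$. Write $P_x(d)$ for the probability of the outcome $d=(N,N^+)$, and put
$$\bar P=\int P_x\,d\mu,\qquad Q=\int\psi(x)P_x\,d\mu.$$

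**Lemma 4.** *We have $\sum_dQ(d)^2/\bar P(d)\le Ce^{-\tau T^2}$, and hence $\sum_d|Q(d)|\le Ce^{-\tau T^2/2}$.*

*Proof.* Each $P_x(d)$ is a polynomial in $x$. Both laws of $N$ satisfy $\mathbb E(1+a)^N\le e^{a\alpha/\tau}$ for $a\ge0$. For real $|x|\le3T^2$ and $0\le y\le\tau T$, the binomial theorem gives
$$\sum_d\frac{|P_{x+iy}(d)|^2}{P_x(d)}=\mathbb E\Big(1+\frac{y^2q(1-q)}{\alpha\, p(x)(1-p(x))}\Big)^N\le e^{(y^2/\tau)(1+CT^2/\sqrt\alpha)}\le Ce^{y^2/\tau}.\tag{15}$$
By Cauchy–Schwarz, $\sum_d|P_{x+iy}(d)|\le Ce^{y^2/(2\tau)}\le Ce^{Ty}$.

Apply (14) to each $P_x(d)$ with $y_0=\tau T$. We obtain $|Q|\le Q_1+Q_2$, where $Q_2\ge0$ and
$$Q_1(d)=Ce^{-\tau T^2}\int|P_{x+i\tau T}(d)|\,d\mu,\qquad\sum_dQ_2(d)\le CTe^{-4T^2}.$$
Cauchy–Schwarz in $\mu$ and (15) give $\sum_dQ_1^2/\bar P\le Ce^{-\tau T^2}$. Since $|Q|\le2\bar P$, we also have $|Q|\le Q_1+\min\{Q_2,2\bar P\}$. Hence $Q^2/\bar P\le2Q_1^2/\bar P+4Q_2$, and summing proves the lemma. ∎

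For the target, take $N\sim\mathrm{Poi}(\alpha/\theta)$ and define
$$Z=\theta(N^+-qN)/\sigma,\qquad h(x)=\mathbb E_x|Z|.$$
On the support of $\mu$, the variable $Z$ has mean $x$ and variance at most $C$. Thus $0\le h\le CT^2$ there.

**Lemma 5.** *We have $\int\psi h\,d\mu\le-c\,e^{-\theta T^2/2}T^{-3}$.*

*Proof.* Put $\Xi=\alpha^{1/6}\ge C_0^{1/6}T^3$. By (3), $h=h_1+h_2+h_3$, where
$$\begin{aligned}h_1(x)&=\frac1\pi\int_{|\xi|\le\Xi}\big(1-e^{-\theta\xi^2/2}\cos\xi x\big)\frac{d\xi}{\xi^2},\\ h_2(x)&=\frac1\pi\int_{|\xi|\le\Xi}\big(e^{i\xi x-\theta\xi^2/2}-\mathbb E_xe^{i\xi Z}\big)\frac{d\xi}{\xi^2},\\ h_3(x)&=\mathbb E_x\,\frac1\pi\int_{|\xi|>\Xi}(1-\cos\xi Z)\frac{d\xi}{\xi^2}.\end{aligned}$$

*The term $h_3$.* This is the mean of a statistic bounded by $2/\Xi$. Lemma 4 with $\tau=\theta$ gives $|\int\psi h_3\,d\mu|\le Ce^{-\theta T^2/2}/\Xi$.

*The term $h_2$.* The characteristic function $\mathbb E_xe^{i\xi Z}$ is the exponential of
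$$\frac\alpha\theta\Big[p(x)\big(e^{i\xi\theta(1-q)/\sigma}-1\big)+(1-p(x))\big(e^{-i\xi\theta q/\sigma}-1\big)\Big].$$
This expression is affine in $x$, so $h_2$ is entire. For complex $|x|\le4T^2$ and real $|\xi|\le\Xi$, Taylor's formula shows that the expression equals
$$i\xi x-\frac{\theta\xi^2}2+O\Big(\frac{\xi^2T^2+|\xi|^3}{\sqrt\alpha}\Big)=i\xi x-\frac{\theta\xi^2}2+O\Big(\frac{\xi^2}{\Xi^2}\Big).$$
Since $-\xi y-\theta\xi^2/2\le y^2/(2\theta)$, we get $|h_2(x+iy)|\le Ce^{y^2/(2\theta)}/\Xi$ on the rectangle used in (14). Taking $y_0=\theta T$ there gives $|\int\psi h_2\,d\mu|\le Ce^{-\theta T^2/2}/\Xi$.

*The term $h_1$.* The integral $\int\psi h_1\,d\mu$ is the covariance of $\cos Tx$ and $h_1(x)$ under $\mu$. By (3), $0\le h_1(x)\le|x|+1$. Removing the truncation of $\mu$ therefore changes this covariance by $O(e^{-4T^2})$. Under $\mathcal N(0,T^2)$,
$$\operatorname{Cov}(\cos Tx,\cos\xi x)=\tfrac12\Big(e^{-T^2(\xi-T)^2/4}-e^{-T^2(\xi+T)^2/4}\Big)^2.$$
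This is nonnegative for every $\xi$, and it is at least $1/4$ on $[T-1/T,T]$. Keeping only that interval gives
$$\int\psi h_1\,d\mu\le-\frac{e^{-\theta T^2/2}}{4\pi T^3}+Ce^{-4T^2}.$$
The negative term dominates the three errors when $T_0$ and $C_0$ are large. ∎

### B.2 Lower Bound for One Model

For one model, the relevant data are the pairs consisting of a confidence and a correctness indicator. Call $r$ *hard* if there is a prior on the law of such a pair under which every estimator misses $e_m$ by more than $r$ with probability at least $2e^{-\kappa}$. The confidences are required to lie in a fixed finite subset of $[0.6,1]$.

We use the Bretagnolle–Huber inequality (Tsybakov, 2009): every test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$. For $\kappa\ge3$,
$$\tfrac14e^{-\kappa/10}-e^{-\kappa}\ge2e^{-\kappa}.\tag{16}$$

**A parametric bound.** If the confidence is always $1$, then $e_m$ equals the error probability for every $m$. Take error probabilities $1/2\pm c\sqrt{\kappa/n}$. The KL divergence between the two sample laws is at most $\kappa/10$, so
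$$r_1=c\sqrt{\kappa/n}\quad\text{is hard.}$$

**The main bound.** Let $m>n$, and set
$$T^2=\ell+C_1,\qquad B'=\Big\lfloor\min\Big\{\frac{\bar B}{10},\frac n{C_0T^{18}}\Big\}\Big\rfloor,\qquad\alpha=\frac n{B'},$$
where $C_1\ge T_0^2$ is a large constant. Suppose that $\ell$ exceeds a sufficiently large constant $C_2$. Since $n\ge\bar B\ge e^{\ell-1}$, we then have $B'\ge1$ and $B'\ge c\min\{\bar B,n\ell^{-9}\}$.

Choose $B'$ confidences in $[0.6,0.8]$ lying in distinct bins, and give each probability $1/B'$. Use the construction of Appendix B.1 in every bin, with a subscript $b$. Under the prior $\Pi_\pm$, the parameters $x_b$ are independent with law $(1\pm\psi/4)\,\mu$.

The bin indices of the sample have the same law under both priors. Given these indices, the correctness indicators are independent across bins and exchangeable within each bin. Apply the chain rule and then Lemma 4, with $\tau=1$ and $N\sim\mathrm{Bin}(n,1/B')$. The KL divergence between the two marginal sample laws is
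$$\sum_b\mathrm{KL}\big(\bar P_b+Q_b/4\,\big\|\,\bar P_b-Q_b/4\big)\le\frac12\sum_b\sum_d\frac{Q_b(d)^2}{\bar P_b(d)}\le CB'e^{-T^2}\le\frac\kappa{10}.$$

The Poisson version of the target is $\tilde e_m=n^{-1}\sum_b\sigma_bh_b(x_b)$. By Lemma 5, its means under the two priors differ by at least $c\Gamma$, where
$$\Gamma=\sqrt{B'/n}\,(\kappa/\bar B)^{\theta/2}\,\ell^{-3/2}.$$
Its summands are independent and lie in $[0,C\sqrt\alpha\,T^2/n]$. By Hoeffding's inequality and (7), under either prior $e_m$ is within $C\ell\sqrt{\kappa/n}$ of the corresponding mean, except with probability $e^{-\kappa}$.

Thresholding an estimator midway between the two means gives a test between the priors. By (16),
$$r_2=c\Gamma-C\ell\sqrt{\kappa/n}\quad\text{is hard whenever it is positive.}$$

### B.3 From One Model to $M$ Recalibration Maps

We show that $\mathcal R\ge r$ for every hard $r$. Draw $M$ laws independently from the corresponding prior, and generate each observation as follows.

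1. Draw $Y$ uniformly from the $K$ classes.
2. Independently of $Y$ and of each other, draw a confidence $q_v$ and a correctness indicator from the $v$-th law, for each $v\le M$.
3. Set $\hat Y_v=Y$ if the indicator is one, and $\hat Y_v=Y+1\bmod K$ otherwise.
4. Let $X=(q_v,\hat Y_v)_{v\le M}$.

The input space is finite, so $f$ can map it injectively into the simplex. Let $\eta_v\circ f(X)$ put mass $q_v$ on $\hat Y_v$ and spread the remainder equally over the other classes. Neither $f$ nor the maps depend on the laws that were drawn.

The data are equivalent to $M$ independent copies of the one-model experiment, together with independent uniform labels. The posterior law of the $M$ targets therefore factorizes. Given the data, the probability that all $M$ estimates are within $r$ is at most the product of the best posterior success probabilities of the copies. These factors are independent, and each has mean at most $1-2e^{-\kappa}$. The overall success probability is thus at most
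$$(1-2\varepsilon/M)^M\le e^{-2\varepsilon}<1-\varepsilon.$$

### B.4 Conclusion of the Proof of Theorem 2

The bound $\mathcal R\ge r_1$ proves (a). By (13), it also proves (b) and (c) when $\ell\le C_2$.

For $\ell>C_2$, the bounds $\mathcal R\ge r_1$ and $\mathcal R\ge r_2$ together give $(1+C\ell)\mathcal R\ge c\Gamma$. Since $B'\ge c\bar B\ell^{-9}$, we have $\Gamma\ge c\Psi\ell^{-6}$. This proves (b).

If $n\ge B\ell^9$, then $B'\ge cB$, and so $\Gamma\ge c\Psi\ell^{-3/2}$. By (13), the subtracted term in $r_2$ is at most half of the first term once $\ell\ge C_\theta$. For smaller $\ell$, equation (13) gives $r_1\ge c_\theta\Psi$. This proves (c). ∎
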